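# Proper Learning with an Incomplete Membership Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract**

With membership and equivalence queries, a deterministic finite automaton with $s$ states can be learned in polynomial time using hypotheses of at most $s$ states. We show that this fails when each instance is independently answered "I don't know" with probability $p$. For every fixed $0<p<1$, the query complexity of the problem is $s^{\Theta(\sqrt{\lg s})}$. The problem is also NP-hard, even for inverse polynomial $p$ and even in the PAC model. We prove corresponding results for monotone DNF formulas. In contrast, $k$-term DNF formulas remain learnable in polynomial time with $k$-term hypotheses for every fixed $k$.

## 1 Introduction

Membership queries often let a learner find a smallest representation of its target. Finding a smallest deterministic finite automaton (DFA) or DNF formula consistent with a sample is NP-hard [Gol78, PV88]. Yet with membership and equivalence queries there are polynomial-time algorithms for DFAs [Ang87b], monotone DNF formulas [Ang88], $k$-term DNF formulas [Ang87a] and weighted automata [BBB+00] that never propose a hypothesis larger than the target. We call such algorithms *proper*.

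Angluin and Slonim [AS94] asked how much of the power of membership queries survives if each instance is persistently answered "I don't know" with probability $p$. They showed that monotone DNF formulas remain learnable. Bshouty and Eiron [BE02] extended this to $p$ close to 1, and Bshouty and Owshanko [BO01] gave an algorithm for DFAs. These results do not require the hypotheses to be as small as the target.

Goldman and Mathias [GM92] brought the question of representation into this model. Their algorithm learns a $k$-term DNF formula, for fixed $k$, and outputs a $k$-term formula. Their aim was to show that incomplete queries still overcome the hardness result of Pitt and Valiant [PV88]. However, their equivalence queries are general DNF formulas, and we observe in Section 2 that with such queries a $k$-term output can be found without any membership queries. Thus it remains to decide whether proper learning survives an incomplete oracle.

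The known negative results do not settle this. Simon [Sim04] and Feldman and Shah [FS09] separate incomplete from complete queries using classes built for that purpose. Proper learning of general DNF formulas and of decision trees is hard already with complete queries [Fel09, KST23]. Algorithms that learn minimal automata from incomplete teachers use SAT solvers [LN12, MWS+23, LSV26], but there the unanswered set is arbitrary and may depend on the target. A random set is far more benign. For $p=1/100$, the learner can read the target almost wherever it chooses to look.

Our main result determines the query complexity of properly learning DFAs in this model, up to the constant in the exponent. For every fixed $0<p<1$, and counterexamples of polynomial length, it is
$$s^{\Theta(\sqrt{\lg s})}.$$
The lower bound is unconditional. It counts only equivalence queries, and it allows unlimited membership queries, unlimited computation, and hypotheses with $s+s^{1-\epsilon}$ states. It therefore applies to every learner that proposes a minimum consistent automaton. The upper bound counts all queries, but not computation. When $p$ varies with $s$, the two bounds show that polynomially many queries suffice exactly when $p\le s^{-\Omega(1)}$. For $s$-term monotone DNF formulas on polynomially many variables, the corresponding bound for fixed $p$ is $s^{\Theta(\lg\lg s)}$.

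We also show that even an inverse polynomial $p$, for which polynomially many queries suffice for DFAs, makes proper learning of both classes NP-hard. This holds in the PAC model as well, and it holds for DFAs even if the hypotheses are weighted automata. To our knowledge, these are the first separations of complete from randomly incomplete membership queries for standard concept classes. All of our lower bounds concern hypotheses of essentially the target's size, and say nothing about much larger ones. Finally, we give a proper algorithm for $k$-term DNF formulas, which establishes the separation that Goldman and Mathias intended.

## 2 Definitions

We identify a concept with its set of positive instances, and write $\triangle$ for symmetric difference. The *size* of a DNF formula is its number of terms. The size of a DFA is its number of states. All DFAs are complete and have alphabet $\{0,1\}$. The learner is given $p$ and a bound $s$ on the size of the target $f$.

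The *erased set* $R$ contains each instance independently with probability $p$, and is independent of $f$. The *incomplete membership query* IMQ$(w)$ returns "I don't know" if $w\in R$, and returns $f(w)$ otherwise. The *view* of $f$ is the pair $(R,f\setminus R)$, which determines all of these answers.

The *equivalence query* Equiv$(h)$ returns "yes" if $h=f$, and otherwise returns a counterexample in $h\triangle f$. As in [AS94], the teacher's choice of counterexample may depend on the target and the whole history, but not on whether instances not yet queried are erased. A learner must obtain "yes" with probability at least $2/3$ for every target and teacher. It is *proper* if every hypothesis belongs to the target's representation class and has size at most $s$.

We assume $p\le p_0$ for an arbitrary constant $p_0<1$, on which other constants may depend. Let
$$\mu=\frac{\lg s}{\lg(1/p)},$$
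so that $p^\mu=1/s$.

The following observation explains why we constrain all hypotheses and not just the last one.

**Observation 1** *Suppose a class is properly learnable in polynomial time with complete membership queries. Then any polynomial-time exact learner for the class can be made to end with a proper hypothesis, using no additional membership queries.*

**Proof:** Run the given learner until it has a hypothesis equal to $f$. Then run the proper learner, and answer its membership queries by evaluating this hypothesis. ■

For fixed $k$, Blum and Singh [BS90] learn $k$-term DNF formulas from equivalence queries alone, with general DNF hypotheses. By Observation 1 and [Ang87a], a $k$-term output then requires no membership queries.

## 3 Hiding a Chain

In this section we prove the lower bounds on queries. The target is assembled from many short chains of pieces. A few chains will have all of their evidence erased. A small hypothesis must still assemble their pieces somehow, and the teacher can reject a wrong assembly while revealing almost nothing. This last step is in the spirit of Angluin's approximate fingerprints [Ang90].

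### 3.1 Chain Families

Take $m\ge4$ *layers*, each with $K$ *pieces*. A *chain* has one piece from each layer. A *system* is a partition of the pieces into $K$ chains, so there are $K!^{m-1}$ systems.

A *chain family* consists of a set $G$ of instances and, for each chain $c$, a set $T(c)$ of at most $t$ instances. It defines a target $f_{\mathcal S}=G\cup\bigcup_{c\in\mathcal S}T(c)$ for each system $\mathcal S$. We require the following.

1. Disjoint chains have disjoint sets $T(c)$.
2. Each $T(c)$ contains an instance $w(c)$ that is not in $G$ or in any other $T(c')$.
3. Every permitted hypothesis either errs on an instance on which all targets agree, or accepts $w(c)$ for all chains $c$ of some system.

**Lemma 1** *Suppose $p^t\ge K^{-1/3}$, and let $\mathcal S$ be a uniformly random system. There is a teacher against which any learner making at most $Q\le K^{(m-4)/2}$ equivalence queries succeeds with probability $o(1)$ as $K\to\infty$, however many membership queries it makes.*

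**Proof:** For each permitted hypothesis, fix either an instance or a system as in condition 3. In the second case we say that the hypothesis *proposes* the system. The teacher returns the fixed instance, or else $w(c)$ for the first proposed chain $c\notin\mathcal S$. This rule applies until $\mathcal S$ itself is proposed. By condition 2, a correct hypothesis must propose $\mathcal S$.

Call $c$ *hidden* if $T(c)\subseteq R$, and let $j=\lceil3\sqrt K\rceil$. The chains of $\mathcal S$ are hidden independently, each with probability at least $K^{-1/3}$. So with probability $1-o(1)$ at least $j$ of them are hidden.

Now fix $R$ and the learner's coins. We count the systems $\mathcal S$ that have at least $j$ hidden chains and are proposed within $Q$ queries when $f_{\mathcal S}$ is the target. Choose $j$ hidden chains of such a system, and record the other $K-j$ chains. In the sequence of at most $QK$ proposed chains, mark the position where each chosen chain first appears.

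This record determines $\mathcal S$, because we can replay the interaction up to the last mark. The chosen chains affect no answer to a membership query. A proposed chain is in $\mathcal S$ exactly when it is recorded or has appeared at a marked position, so we also know each counterexample.

There are $\binom Kj(K!/j!)^{m-1}$ sets of $K-j$ disjoint chains. Since $j!\ge(j/3)^j\ge K^{j/2}$, the fraction of systems counted is at most
$$\frac{\binom Kj\binom{QK}j}{j!^{m-1}}\le\frac{(QK^2)^j}{j!^{m+1}}\le K^{-j/2}.$$
As $\mathcal S$ is independent of $R$ and the coins, the lemma follows. ■

### 3.2 Monotone DNF Formulas

For a set $Z$ of variables, let $\overline Z$ be the instance whose zeros are exactly $Z$. The instances accepted by a term are closed under componentwise "and". This gives the following fact, which also underlies the reduction in [PV88].

**Observation 2** *If a term accepts $\overline{\{z\}}$ for every $z$ in a nonempty set $Z$, then it accepts $\overline Z$.*

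**Theorem 1** *For sufficiently large $\mu$, learning $s$-term monotone DNF formulas with $s$-term DNF hypotheses requires $s^{\Omega(\lg\mu)}$ equivalence queries, even on $O(s\lg\mu)$ variables. For fixed $p$, a total of $s\cdot n^{O(\lg\lg(ns))}$ queries suffices for proper learning on $n$ variables.*

**Proof:** Let $K=s$ and $m=\lfloor\lg(\mu/3)\rfloor$, and let the variables be the pieces. Put
$$G=\{\overline Z:|Z|\le1\},\qquad T(c)=\{\overline Z:Z\subseteq c,\ |Z|\ge2\},\qquad w(c)=\overline c.$$
The target has one term for each chain, namely the conjunction of the variables outside it. Conditions 1 and 2 are immediate.

Suppose an $s$-term hypothesis is correct wherever all targets agree. By Observation 2, each term accepts $\overline{\{z\}}$ for at most one $z$ in each layer. All of these instances are accepted, so the terms partition the pieces into chains, and each term accepts the corresponding $w(c)$. This is condition 3. Since $p^{2^m}\ge s^{-1/3}$, Lemma 1 gives the lower bound.

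The upper bound uses the descent of Angluin and Slonim. Suppose $x$ lies above a minimal positive instance $z$, at distance $j\ge d$. At least $\lfloor j/d\rfloor(2^d-1)$ instances $y$ with $z\le y<x$ are within distance $d$ of $x$, and there are at most $sn^j$ such pairs $(z,x)$. So for a suitable $d=O(\lg\lg(ns))$, with probability at least $2/3$ every pair has an unerased $y$.

From each positive counterexample, descend through positive answers, at most $d$ bits at a time, until this is no longer possible. The *endpoint* is within distance $d$ of a minimal positive instance below it. Call the instances at most $d$ bits below an endpoint *candidates*. Propose any set of at most $s$ candidates whose monotone terms accept all endpoints and no negative counterexample. The candidates that are minimal positive instances form such a set. Each positive counterexample yields a new endpoint, of which there are at most $s(n+1)^d$, and each negative one eliminates a candidate. ■

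### 3.3 Automata

Write $\#$ for the string $0^\Lambda$. A *corridor* is a path of $\Lambda+1$ states that reads $\#$. Our targets consist of $r$ corridors and at most $r'$ other states. We choose $\Lambda$ so that a hypothesis cannot afford one more corridor.

**Observation 3** *Fix $0<\epsilon\le1$. If $s$ is sufficiently large and $r,r'\le s^{\epsilon/3}$, then $\Lambda+1=\lfloor(s-r')/r\rfloor$ satisfies*
$$r(\Lambda+1)+r'\le s\qquad\text{and}\qquad s+s^{1-\epsilon}<(r+1)(\Lambda+1).$$

Give each piece $a$ three *tokens* $in(a)$, $go(a)$ and $out(a)$. Tokens are distinct binary strings that begin with 1 and have a common length $\lambda=O(\lg(mK))$. The words of a chain $c=(a_1,\ldots,a_m)$ are
$$in(a_{i+1})\,\#\,go(a_{i+1})\,\#\cdots go(a_j)\,\#\,out(a_j)$$
for $0\le i\le j\le m$ with $i<m$ and $j>0$. When $i=j$ there is no $go$ token. Let $G$ consist of the words $in(a)\#go(a)\#out(a)$ for all pieces $a$. Let $T(c)$ consist of the remaining words of $c$, and let $w(c)$ be the word with $i=0$ and $j=m$. Conditions 1 and 2 hold, and $|T(c)|\le m^2$.

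To recognize $f_{\mathcal S}$, give each chain corridors numbered $0,\ldots,m$. The token $in(a_{i+1})$ leads from the start state to corridor $i$. The token $go(a_{i+1})$ leads from the end of corridor $i$ to corridor $i+1$. The token $out(a_j)$ leads from the end of corridor $j$ to the accepting state. This uses $r=(m+1)K$ corridors and at most $r'=3\lambda mK$ other states. We now verify condition 3.

**Lemma 2** *Let $H$ be a DFA with fewer than $(r+1)(\Lambda+1)$ states that accepts $G$ and rejects every word belonging to no target. Then $H$ accepts $w(c)$ for all chains $c$ of some system.*

**Proof:** Call the strings $in(a)$ and $in(a)\#go(a)$ *ports*. For each port $u$ there is a string $y$ beginning with 1 such that $u\#y\in G$. Suppose $u0^i$ and $u'0^{i'}$ reach the same state, where $u,u'$ are ports and $0\le i,i'\le\Lambda$. Then $H$ accepts $u'0^{\Lambda-i+i'}y$, so $i=i'$. Also, the number of states reached by the strings $u0^i$ cannot increase with $i$. Hence the strings $u\#$ reach at most $r$ states.

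Let $I(a)$ and $O(a)$ be the states reached by $in(a)\#$ and $in(a)\#go(a)\#$.

- If $I(a)=I(b)$, then $H$ accepts $in(b)\#go(a)\#out(a)$, so $a=b$.
- If $O(a)=O(b)$, then $H$ accepts $in(b)\#go(b)\#out(a)$, so $a=b$.
- If $O(a)=I(b)$, then $H$ accepts $in(b)\#out(a)$, so $b$ is in the layer after $a$.

Thus the pairs with $O(a)=I(b)$ form matchings between consecutive layers. There are at least $2mK-r=(m-1)K$ such pairs, so the matchings are perfect and define a system. For each of its chains $c$, the run of $H$ on $w(c)$ passes through $I(a_1)$, $O(a_1)=I(a_2),\ldots,O(a_m)$ and accepts. ■

**Theorem 2** *Fix $0<\epsilon\le1$. For sufficiently large $\mu$, learning $s$-state DFAs with DFA hypotheses of at most $s+s^{1-\epsilon}$ states requires $s^{\Omega(\sqrt\mu)}$ equivalence queries, however many incomplete membership queries are made.*

**Proof:** Take $K=\lceil s^{\epsilon/4}\rceil$ and $m=\lfloor\sqrt{\epsilon\mu/12}\rfloor$, so that $p^{m^2}\ge K^{-1/3}$. Since $p\le p_0$, we have $m=O(\sqrt{\lg s})$, and $s$ is large whenever $\mu$ is. Thus $r,r'\le s^{\epsilon/3}$. Now apply Observation 3, Lemma 2 and Lemma 1. ■

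Every word used in this argument has length at most $s$, so the bound does not rely on long counterexamples.

## 4 Learning Automata

In this section we give an algorithm that matches Theorem 2. It first replaces the incomplete oracle by a labeling that has few errors. It learns this labeling with a DFA $g$ that may be much larger than the target. It then searches for an $s$-state hypothesis among those that differ from $g$ only within a test set $U$.

There are at most $M=s^{2s}2^s$ languages with at most $s$ states. We use the following parameters.

- $d$ is the least integer with $Mp^d\le1/(2s)$.
- $b=4d(\lceil\lg M\rceil+1)$ and $N=s+bs^2$.
- $m$ is the least positive integer with $bs^4p^{m^2}\le1/(2s)$.

Thus $d$, $b$ and $N$ are polynomial in $s$, and $m=O(1+\sqrt\mu)$. A *factor* of a string is a contiguous substring.

### 4.1 Filling In the Missing Answers

Let $V$ be the set of languages with at most $s$ states that agree with all membership answers received so far. The procedure LABEL, shown in Figure 1, fills in a missing answer by the majority vote of $V$, as in the halving algorithm [Lit88]. It also keeps a set $X$, initially empty, of strings on which the oracle contradicted the vote.

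```
LABEL(w):
  If w has no label yet
      If |w| ≥ s²
          For each factorization w = αyβ with y nonempty, and each 1 ≤ i ≤ d
              Ask IMQ(α y^i β)
          label(w) ← majority vote of V on w
      Else
          guess ← majority vote of V on w
          If IMQ(w) = "I don't know"
              Then label(w) ← guess
              Else label(w) ← the answer
          If label(w) ≠ guess Then X ← X ∪ {w}
  Return label(w)
```
Figure 1: The labeling procedure. The set $V$ is updated after every query.

### 4.2 The Test Set

Let $g$ be a language with at most $N$ states. Its *residuals* are the languages $g_u=\{v:uv\in g\}$, which we identify with the states of its minimal DFA.

Let $S$ contain, for every two distinct residuals, the $2b+1$ shortest strings in their symmetric difference, or all of them if there are fewer. Then distinct residuals differ on $S$, and the following holds.

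**Observation 4** *If two residuals of $g$ differ on at most $2b$ strings of $S$, then they differ only on strings of $S$.*

Call a residual *heavy* if more than $b|S|$ strings lead to it. Every successor of a heavy residual is heavy. Let $P$ contain, for each residual, the $b|S|+1$ shortest strings leading to it, or all of them if there are fewer. If $u\notin P$, then $g_u$ is heavy.

A *block* is a factor of a string in $P\cup S\cup X\cup\{0,1\}$. Let $B^j$ be the set of concatenations of at most $j$ blocks. Each $B^j$ is closed under taking factors. Define
$$W=\{\alpha y^i:\alpha,y\in B^{6m},\ 0\le i\le b\},\qquad U=\{uv:u\in W,\ v\in B^{3m}\}.$$
By pumping, the strings in $P\cup S$ have length polynomial in $s$. So when $|X|\le b$, the set $U$ consists of $s^{O(m)}$ strings of polynomial length.

### 4.3 The Algorithm

The algorithm LEARN-DFA is shown in Figure 2. It uses Angluin's algorithm $L^*$ [Ang87b], which has the following guarantee. As long as its answers are consistent with a language with at most $N$ states, $L^*$ makes at most $N$ conjectures, each a DFA with at most $N$ states. The number and length of its membership queries are polynomial in $N$ and the length of the longest counterexample.

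Two ideas here come from earlier work. Learning a finite variant of the target and restarting when an error is exposed is from [AKST97]. Simulating a large hypothesis by proper queries is the idea behind the certificate characterization of [HPRW96].

```
LEARN-DFA(s, p):
  Run L*, answering its membership queries with LABEL
  Whenever L* conjectures g
      Repeat
          Build U from g and X, and call LABEL on every string in U
      Until X did not change
      If label(w) ≠ g(w) for some w ∈ U
          Give w to L* as a counterexample
      Else
          C ← ∅
          Repeat
              Choose a DFA h with at most s states such that h △ g ⊆ U − C
              If Equiv(h) = "yes" Then Return h
              Let w be the counterexample, and add w to C
          Until g(w) ≠ f(w)
          If LABEL(w) = f(w)
              Then give w to L* as a counterexample
              Else set label(w) ← f(w) and restart L*
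```
Figure 2: The proper learning algorithm. The value $f(w)$ is known for each counterexample $w$. The labels and the sets $V$ and $X$ are kept when $L^*$ restarts.

## 5 Analysis

We first show that LABEL makes few errors, and that many errors can share a factor only if the learner knows that factor. We then use these two facts to prove that the hypothesis $h$ in Figure 2 always exists. Finally, we count the queries.

### 5.1 The Errors of LABEL

**Lemma 3** *With probability at least $1-1/s$, the following hold throughout the execution.*

1. *At most $b$ guesses are wrong, and every wrong label comes from a wrong guess. In particular, $|X|\le b$ and wrongly labeled strings have length less than $s^2$.*
2. *Any common factor of $m^2$ wrongly labeled strings is a factor of a string in $X$.*

**Proof:** Fix a language $h$ with at most $s$ states. The probability that $d$ distinct strings of $h\triangle f$ are queried and the first $d$ are all erased is at most $p^d$. So except with probability $1/(2s)$, every $h$ leaves $V$ by the time $d$ strings of $h\triangle f$ have been queried. Assume this is the case.

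Suppose $h$ errs on $w$ and $|w|\ge s^2$. The product of the automata for $h$ and $f$ repeats a state on $w$. Hence for some factorization, all strings $\alpha y^i\beta$ lie in $h\triangle f$, and $h$ leaves $V$ before the vote on $w$. Thus long strings are labeled correctly.

While $2^{j-1}<|V|\le2^j$, each wrong guess is followed by a query to a new string on which more than $2^{j-2}$ members of $V$ err. Each member is counted at most $d$ times, so this period has at most $4d$ wrong guesses. Summing over $j$ proves part 1.

Let $w_1,w_2,\ldots$ be the wrongly guessed strings, in order. Each guess is made before its string is first queried, so $w_i$ is erased with probability $p$ given the past. Fix $i\le b$ and one of the at most $s^4$ factors $x$ of $w_i$. Consider the first $m^2$ strings among $w_i,w_{i+1},\ldots$ that contain $x$. The probability that they exist and are all erased is at most $p^{m^2}$. Except with probability $1/(2s)$, this happens for no $i$ and $x$.

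Now let $x$ be a factor of $m^2$ wrongly labeled strings. Then one of the first $m^2$ wrongly guessed strings containing $x$ was not erased, and it has been placed in $X$. ■

### 5.2 Existence of a Small Hypothesis

Assume the conclusions of Lemma 3, and suppose LEARN-DFA has found that $g$ agrees with the labels on $U$. Let $E=(f\triangle g)\cap U$. Every string in $E$ is wrongly labeled, so
$$|E|\le b,\quad\text{and every common factor of }m^2\text{ strings of }E\text{ is a block.}\tag{1}$$

Let $F$ be a DFA for $f$ with at most $s$ states. A state of $F$ *matches* a residual of $g$ if their languages agree on $S$. A state matches at most one residual.

**Lemma 4** *Every heavy residual is matched by a state of $F$. If $a,u\in W$ lead to the same state of $F$, then $g_a\triangle g_u\subseteq S$.*

**Proof:** At most $b|S|$ strings $c$ satisfy $cv\in E$ for some $v\in S$. So each heavy residual is reached by a string $c\in P$ for which there is no such $v$. All the strings $cv$ with $v\in S$ lie in $U$, so the state of $F$ reached by $c$ matches $g_c$.

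For the second claim, let $v\in S\cap(g_a\triangle g_u)$. Since $f(av)=f(uv)$, either $av$ or $uv$ is in $E$. There are thus at most $2b$ such strings $v$, and Observation 4 applies. ■

We now replace some states $q$ of $F$ by heavy residuals $\phi(q)$.

- If $q$ matches a heavy residual, let $\phi(q)$ be that residual.
- Otherwise, if some heavy residual equals $g_a$ for every $a\in B^{4m}$ that leads to $q$ in $F$, let $\phi(q)$ be such a residual.
- Otherwise, we say that $q$ is *kept*.

The next lemma is the source of the square root. A long path through kept states would give $m$ ways into its middle and $m$ ways out, and therefore $m^2$ errors with a common factor.

**Lemma 5** *If every prefix of $u$, including $u$ itself, leads to a kept state of $F$, then $u\in B^{4m-1}$.*

**Proof:** Repeatedly remove from $u$ its shortest prefix that is not a block. This writes $u=x_1\cdots x_Jy$, where $y$ is a block and each $x_j$ is in $B^2$ but is not a block. If $J<2m$ we are done, so suppose $J\ge2m$.

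For $1\le j\le2m$, let $u_j=x_1\cdots x_j\in B^{4m}$, and let $q_j$ be the kept state it reaches. Since $u_j$ contains $x_1$, it is not in $P$. Thus $g_{u_j}$ is heavy.

We first find $m$ ways into $q_m$. Let $1\le i\le m$. Since $q_i$ is kept, some $a_i\in B^{4m}$ leads to $q_i$ and has $g_{a_i}\ne g_{u_i}$. The string
$$c_i=a_ix_{i+1}\cdots x_m\in B^{6m}$$
leads to $q_m$. Suppose $c_i=c_j$ with $i<j$. Then $a_j=a_ix_{i+1}\cdots x_j$. As $g_{a_j}\ne g_{u_j}$, the set $g_{a_i}\triangle g_{u_i}$ contains a string beginning with $x_{i+1}$. By Lemma 4 this string is in $S$, which makes $x_{i+1}$ a block. Hence the $c_i$ are distinct.

Next we find $m$ ways out. Let $m<j\le2m$. Since $q_j$ does not match $g_{u_j}$, there is a $v_j\in S$ with $u_jv_j\in f\triangle g$. Put
$$z_j=x_{m+1}\cdots x_jv_j\in B^{3m},$$
so that $u_mz_j\in f\triangle g$. If $z_i=z_j$ with $i<j$, then $v_i$ begins with $x_{i+1}$, which is again impossible. Hence the $z_j$ are distinct. None is in $S$, because each begins with $x_{m+1}$.

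Let $a\in W$ be any string leading to $q_m$. Then $f(az_j)=f(u_mz_j)$. Since $z_j\notin S$, Lemma 4 gives $g(az_j)=g(u_mz_j)$. Therefore
$$az_j\in E\qquad\text{for all }m<j\le2m.\tag{2}$$

Suppose $c_{i'}=c_iy'$ with $y'$ nonempty. Then $y'$ labels a cycle at $q_m$, so the strings $c_i(y')^l$ for $0\le l\le b$ lie in $W$ and lead to $q_m$. By (2) we would have $|E|>b$. Thus no $c_i$ is a prefix of another, and the $m^2$ strings $c_iz_j$ are distinct. By (2) they all lie in $E$. They share the factor $x_{m+1}$, which is not a block, and this contradicts (1). ■

**Lemma 6** *There is a DFA $h$ with at most $s$ states such that $h\triangle g\subseteq E$.*

**Proof:** The states of $h$ are the kept states of $F$ and the heavy residuals of $g$. It follows $F$ while it is in kept states. When $F$ would start in or enter a state $q$ that is not kept, $h$ goes to $\phi(q)$ instead and follows $g$ from then on. By Lemma 4, the heavy residuals are matched by distinct states of $F$, none of which is kept. So $h$ has at most $s$ states.

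Let $w\in h\triangle g$. If the run on $w$ stays in kept states, then $h(w)=f(w)$, and $w\in U$ by Lemma 5. Hence $w\in E$.

Otherwise write $w=uz$, where $u$ is the shortest prefix leading in $F$ to a state $q$ that is not kept. By Lemma 5, $u\in B^{4m}$. We have $z\in\phi(q)\triangle g_u$, so $\phi(q)\ne g_u$. Thus $\phi(q)$ was defined by the first rule, and $q$ matches it. It follows that $uv\in E$ for every $v\in S\cap(\phi(q)\triangle g_u)$. There are at most $b$ such $v$, so $z\in S$ by Observation 4. Hence $w=uz\in E$. ■

### 5.3 Query Complexity

**Theorem 3** *With probability at least $1-1/s$,* LEARN-DFA *exactly identifies a target with at most $s$ states, using hypotheses with at most $s$ states and*

- *$s^{O(1+\sqrt\mu)}$ equivalence queries, and*
- *$s^{O(1+\sqrt\mu)}\cdot\mathrm{poly}(\ell)$ incomplete membership queries,*

*where $\ell$ is the length of the longest counterexample.*

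**Proof:** Assume the conclusions of Lemma 3. Each restart corrects a wrong label, so there are at most $b+1$ runs of $L^*$. No label changes during a run. At any time, the labels extended by $f$ define a language that differs from $f$ on at most $b$ strings of length less than $s^2$. This language has at most $N$ states and is consistent with everything $L^*$ has been told in the current run. So each run has at most $N$ conjectures, each with at most $N$ states.

Consider the loop that makes equivalence queries. Whenever $h$ is to be chosen, $g$ is correct on $C$, so $E\subseteq U\setminus C$. By Lemma 6 a choice exists. A counterexample on which $g$ is correct lies in $h\triangle g\subseteq U\setminus C$. Thus the loop makes at most $|U|+1$ queries.

The set $X$ changes at most $b$ times, and LABEL$(w)$ makes $O(1+d|w|^2)$ membership queries. The bounds now follow from $|U|=s^{O(m)}$ and the guarantee for $L^*$. ■

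Theorems 2 and 3 together show that for large $\mu$, and counterexamples of polynomial length, the query complexity is $s^{\Theta(\sqrt\mu)}$.

## 6 Computational Hardness

We now turn to running time. A reduction from a consistency problem must answer membership queries without knowing a solution, although the target encodes one. We construct targets whose entire view is statistically close to that of a larger *decoy* concept, which can be generated without a solution.

### 6.1 Decoys

**Lemma 7** *Suppose that from an instance of an NP-complete problem we can compute in polynomial time a bound $s$, a labeled sample and a random decoy, with the following properties.*

1. *For a no-instance, no permitted hypothesis agrees with the sample.*
2. *For a yes-instance, there is a random target of size at most $s$ that agrees with the sample, and whose view is within total variation distance $1/10$ of the decoy's view.*

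*Then there is no polynomial-time learner unless $\mathrm{NP}=\mathrm{RP}$. The same holds for distribution-free PAC learning with incomplete membership queries.*

**Proof:** Run the learner up to its time bound. Answer membership queries from the decoy, generating erasures as needed. Answer an equivalence query with the first sample point it misclassifies. Accept if a permitted hypothesis agrees with the whole sample.

A no-instance is never accepted. For a yes-instance, the same procedure run on the target's view is a legal interaction until it accepts, so it accepts with probability at least $2/3$. On the decoy's view it therefore accepts with probability greater than $1/2$. For PAC learning, draw examples uniformly from the sample and require error below the weight of one point. ■

We pass from the decoy to the target by small random changes. The next lemma shows that a change is invisible if its location is unpredictable both before and after it is made. The condition resembles that of Ambainis's adversary method [Amb02], and the proof is a second moment calculation.

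**Lemma 8** *Let $(f,f')$ be a random pair of concepts from a finite family, and let $D=f\triangle f'$. Suppose $|D|\le c$ always, and for every instance $x$,*
$$\Pr[x\in D\mid f]\le\eta\qquad\text{and}\qquad\Pr[x\in D\mid f']\le\eta.$$
*Then the views of $f$ and $f'$ are within total variation distance $\sqrt{c\eta/p^c}$.*

**Proof:** Reweight the distribution of $(f,f',R)$ by $\omega=p^{-|D|}\mathbf 1[D\subseteq R]$, which has mean 1. In the new distribution $D\subseteq R$ always, so the two views are equal.

The reweighting multiplies the distribution of $(f,R)$ by $\bar\omega=\mathbf E[\omega\mid f,R]$. Let $D_1$ and $D_2$ be independent copies of $D$ given $f$. Then
$$\mathbf E[\bar\omega^2]=\mathbf E\big[p^{-|D_1\cap D_2|}\big]\le1+p^{-c}\Pr[D_1\cap D_2\ne\emptyset]\le1+c\eta p^{-c}.$$
So the view of $f$ moves by at most $\frac12\mathbf E|\bar\omega-1|\le\frac12\sqrt{c\eta/p^c}$. The same holds for $f'$. ■

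### 6.2 Automata

A *weighted automaton* with $t$ states maps $w_1\cdots w_l$ to $\alpha^TM_{w_1}\cdots M_{w_l}\beta$, where $M_0$ and $M_1$ are $t\times t$ matrices over a field. Every DFA is a weighted automaton with the same number of states. For such a function $H$, any matrix with entries $H(xy)$, indexed by strings $x$ and $y$, has rank at most $t$. Like Gold's reduction [Gol78], ours asks the learner to fill the holes in a table.

**Theorem 4** *Fix $0<\epsilon\le1$ and let $p\ge s^{-\epsilon/60}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm learns $s$-state DFAs with incomplete membership queries, in the exact or the PAC model, using hypotheses with at most $s+s^{1-\epsilon}$ states. This holds even if the hypotheses are weighted automata over $\mathbb Q$ or a fixed finite field.*

**Proof:** Satisfiability is NP-complete for formulas in which each clause has two or three distinct variables and each variable occurs in at most three clauses [Tov84]. Take such a formula on $\nu$ variables. Its *constraints* are the clauses, viewed as sets of literals, and the sets $\{x,\bar x\}$ for each variable $x$.

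Let $s=\lceil\nu^{60/\epsilon}\rceil$ and $L=\lceil(40\nu)^2p^{-16}\rceil$. Make $L$ *copies* of each literal. For a constraint $i$, let $A_i$ be the set of copies of its literals, and let $D_i$ be a new set of $|A_i|-1$ *dummies*. Let $D=\bigcup_iD_i$ and $r=|D|+\nu$.

An *arrangement* chooses, for each $i$, a *leftover* $o_i\in A_i$ and a bijection $\pi_i:D_i\to A_i\setminus\{o_i\}$. It defines a 0–1 matrix with a column for each copy and each dummy. There is a row for each dummy, and a row for each pair $(i,a)$ with $a\in A_i$. Writing $\mathbf e$ for unit vectors:

- for $d\in D_i$, the rows $d$ and $(i,\pi_i(d))$ both equal $\mathbf e_d+\mathbf e_{\pi_i(d)}$;
- the row $(i,o_i)$ equals $\mathbf e_{o_i}$.

Only the entries in positions $((i,a),d)$ and $(d,a)$, with $a\in A_i$ and $d\in D_i$, depend on the arrangement. Call all other entries *fixed*.

Encode row and column names by strings $\langle\cdot\rangle$ of a common length $\lambda=O(\lg(\nu L))$. The concept of the arrangement consists of the words $\langle u\rangle\#\langle v\rangle$ for which entry $(u,v)$ is 1. It has a DFA with one corridor for each distinct row and $r'=O(\lambda\nu L)$ other states. Since $\nu L=O(s^{19\epsilon/60})$, we may choose $\Lambda$ by Observation 3. The sample consists of the words for the fixed entries, together with all negative words $\langle u\rangle0^j\langle v\rangle$ with $0\le j\le2\Lambda$ and $j\ne\Lambda$. The decoy is the concept of a uniformly random arrangement.

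We first verify property 1 of Lemma 7. Let a permitted hypothesis $H$ agree with the sample. Consider its values on prefixes $\langle u\rangle0^i$ and suffixes $0^{\Lambda-j}\langle v\rangle$, for $0\le i,j\le\Lambda$. They form a block diagonal matrix with $\Lambda+1$ copies of one matrix, and that matrix has all the fixed entries. By Observation 3, its rank is at most $r$.

The dummy rows form an identity matrix on the dummy columns. So the vectors of the row space that vanish on those columns form a space $Y$ of dimension at most $\nu$. For each constraint $i$, the $|A_i|$ rows $(i,a)$ can be nonzero in only $|A_i|-1$ dummy columns. Hence some nontrivial combination $y_i$ of them lies in $Y$. Row $(i,a)$ equals $\mathbf e_a$ on the copy columns, so $y_i$ is nonzero and is supported on $A_i$.

The $\nu$ vectors for the constraints $\{x,\bar x\}$ have disjoint supports, so they are a basis of $Y$. Set a literal to true if the vector of its variable is supported on copies of that literal. The vector of a clause is a nonzero combination of basis vectors. Any basis vector that it uses is supported on copies of a single literal of the clause. Thus every clause is satisfied.

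We now verify property 2. Fix a satisfying assignment, and assign each constraint to a true literal that it contains. Each true literal receives at most four constraints. Starting from the decoy, treat the $\nu$ true literals in turn. For each one, choose a uniformly random copy $a$, and make $a$ the leftover of every constraint $i$ assigned to it. To do so when $o_i\ne a$, rematch the dummy $\pi_i^{-1}(a)$ to $o_i$. The final matrix has $r$ distinct rows, so it gives a target of size at most $s$ that agrees with the sample.

Let $f$ and $f'$ be the concepts before and after one step. Each determines its arrangement. Rematching a dummy changes four entries, so $|f\triangle f'|\le16$. An entry that is not fixed involves exactly one dummy $d\in D_i$, and changes only if $d$ is rematched.

Given $f$, the dummy $d$ is rematched only if $a=\pi_i(d)$, which has probability at most $1/L$. For the other direction, note that given $a$ and the old leftovers, each new bijection $\pi_i'$ is uniform onto $A_i\setminus\{a\}$. So the old leftovers of the constraints in this step are independent of $f'$. Given $f'$, the dummy $d$ was rematched only if $o_i=\pi_i'(d)$, which has probability $1/|A_i|\le1/L$.

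By Lemma 8, each step moves the view by at most $\sqrt{16/(Lp^{16})}\le1/(10\nu)$. Summing over the $\nu$ steps proves property 2. ■

### 6.3 Monotone DNF Formulas

**Theorem 5** *Let $p\ge s^{-1/100}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm learns $s$-term monotone DNF formulas with incomplete membership queries, in the exact or the PAC model, using $s$-term DNF hypotheses.*

**Proof:** We reduce from exact cover by 3-sets [GJ79]. The input is a family $\mathcal T$ of at least $\nu$ triples on $3\nu$ elements, and the question is whether $\nu$ triples cover all elements. Let $L=|\mathcal T|^{100}$ and $s=L|\mathcal T|+\nu$.

For each triple, create $L$ variables called its *hubs*. For each element $i$ lying in $\deg(i)$ triples, create a *pool* of $L\deg(i)+1$ variables. A set of variables is *admissible* if, for some triple, it consists of at most one hub of that triple and at most one variable from each of its three pools. The sample labels every $\overline{\{z\}}$ positive, and labels $\overline Z$ negative for every inadmissible $Z$ with $|Z|\le5$.

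Suppose an $s$-term formula agrees with the sample. For each term, take the set of $z$ such that the term accepts $\overline{\{z\}}$. These sets cover all variables, and they are admissible by Observation 2. Choose one set containing each hub. The $L|\mathcal T|$ chosen sets are distinct and miss at least one variable in every pool. The at most $\nu$ remaining sets must therefore meet every pool, which gives an exact cover. This is property 1 of Lemma 7.

A partition of the variables into admissible *groups* defines the monotone concept consisting of all $\overline Z$ with $Z$ contained in a group. This concept has one term per group and agrees with the sample. For a set $T\subseteq\mathcal T$ of disjoint triples, let $\mathcal F_T$ be the set of partitions of the following form.

- Every hub is in a group of size four.
- For each $\tau\in T$ there is one group with no hub and one variable from each pool of $\tau$.
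- The remaining variables, one from each pool not covered by $T$, are singletons.

The decoy is uniform on $\mathcal F_\emptyset$. If $T$ is an exact cover, the members of $\mathcal F_T$ have $s$ groups. We reach a uniform member of $\mathcal F_T$ by adding its triples one at a time.

To add a triple $\tau$ to the current set $T'$, let $v_1,v_2,v_3$ be the singletons in its pools. Choose distinct hubs $h_0,h_1,h_2,h_3$ of $\tau$ uniformly at random. For $j=1,2,3$, put $v_j$ into the group of $h_j$, displacing the variable $w_j$ of the same pool. Detach the three companions of $h_0$ to form a group with no hub, and attach $w_1,w_2,w_3$ to $h_0$. For each choice of hubs this is a bijection from $\mathcal F_{T'}$ to $\mathcal F_{T'\cup\{\tau\}}$. So the new partition is uniform, and the choice of hubs is independent of the old partition and also independent of the new one.

If the value at $\overline Z$ changes, then $2\le|Z|\le4$, and $Z$ is contained in the old or the new group of a chosen hub. So at most $8\cdot11=88$ values change. Moreover, $Z$ meets a chosen hub's group in both partitions. Indeed, the only variables entering these four groups are the $v_j$, which enter different groups, and the only variables leaving them stay together. Given either partition, a fixed $Z$ with $|Z|\le4$ meets a chosen hub's group with probability at most $16/L$.

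By Lemma 8, the $\nu$ steps move the view by at most $\nu\sqrt{1408/(Lp^{88})}$. Since $p^{-88}\le s^{0.88}=O(|\mathcal T|^{89})$, this is less than $1/10$ for large inputs. This is property 2. ■

## 7 Learning k-term DNF Formulas

When the number of terms is fixed, proper learning does survive. As in [Ang87a, GM92], we use a discriminant to isolate one term at a time. We handle the missing answers by branching until we know enough irrelevant variables to repeat each query many times.

**Theorem 6** *For fixed $k$, $k$-term DNF formulas are properly learnable with probability at least $1-\delta$, using incomplete membership queries, in time polynomial in $n$, $1/(1-p)$ and $\lg(1/\delta)$.*

**Proof:** Write $f=t_1+\cdots+t_{k'}$ with $k'\le k$ and no redundant term. For each $i$, take an instance satisfying only $t_i$, and retain one bit of it that falsifies each other term. This gives a partial assignment $\sigma_i$ to fewer than $k$ variables. Let $t_i'$ be the part of $t_i$ on these variables, and let $x[\sigma_i]$ be $x$ overwritten by $\sigma_i$. Then
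$$t_i(x)=t_i'(x)\wedge f(x[\sigma_i]).$$
We try all $n^{O(k^2)}$ choices of $k'$, the $\sigma_i$ and the $t_i'$.

Let $d\ge0$ be least with $3^np^{2^d}\le\delta$, so that $2^d=O((n+\lg(1/\delta))/(1-p))$. With probability at least $1-\delta$, no subcube of dimension $d$ is entirely erased.

The hypothesis is a union of subcubes $c_1,\ldots,c_{k'}$, initially empty, which are meant to satisfy $c_i\subseteq t_i$. Call $c_i$ *large* if its dimension is at least $d+k$. A large $c_i\subseteq t_i$ has $d$ free variables outside $\sigma_i$, and changing them in $x[\sigma_i]$ does not change the value of $f$. So in this case $2^d$ queries determine $t_i(x)$.

Given a positive counterexample $x$, run this test for each large $c_i$. If some test is positive, extend that $c_i$ to the smallest subcube that also contains $x$. Otherwise, branch over the $c_i$ that are not large, and extend the chosen one. Abandon a branch if it receives a negative counterexample or has no choice left.

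Every extension raises a dimension. So each branch has at most $k(n+1)$ extensions, of which at most $k(d+k+1)$ involve branching. There are thus at most $k^{k(d+k+1)}$ branches, which is polynomial in $2^d$. For the correct $\sigma_i$ and $t_i'$, some branch always chooses a term that $x$ satisfies. That branch maintains $c_i\subseteq t_i$, is never abandoned, and ends with "yes". ■

For $k\ge2$, no polynomial-time proper algorithm exists without membership queries unless $\mathrm{NP}=\mathrm{RP}$ [PV88]. So incomplete membership queries do overcome that hardness result.

## 8 Concluding Remarks

We have shown that an arbitrarily small constant rate of random omissions destroys the minimality guarantee of the standard algorithms for automata and monotone DNF formulas. We have also determined how many queries are needed to restore it.

The lower bounds carry over to other kinds of faults. Replacing each "I don't know" by a stored coin flip simulates persistent classification noise of rate $p/2$. Replacing it by "no" simulates persistent false negatives of rate $p$. Thus the lower bounds in Theorems 1, 2, 4 and 5 hold in both of these models.

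Several questions remain. We do not know whether DFAs can be learned in polynomial time with hypotheses of $O(s)$ states. Lemma 3 relies on the teacher not knowing which unqueried strings are erased, and the query complexity may be higher against a teacher who does. Finally, it would be interesting to find a standard class for which random omissions make learning hard with hypotheses of every form.
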